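\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\pa}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\calV}{\mathcal{V}^\eps}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\loss}{\mathrm{Loss}}
\newcommand{\tg}{\mathrm{t}}
\newcommand{\nr}{\mathrm{n}}
\newcommand{\eqdef}{\overset{\mathrm{def.}}{=}}
\newcommand{\set}[1]{\left\{#1\right\}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{Ass}{Assumption}
\newtheorem{The}{Theorem}[section]
\newtheorem{Lem}[The]{Lemma}
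\newtheorem{Pro}[The]{Proposition}
\numberwithin{equation}{section}

\title{Sharp Variance Bounds for Weakly Efficient Monte Carlo Splitting of Smooth Diffusions with Small Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Adaptive Multilevel Splitting algorithm estimates the probability that a diffusion with small noise $\eps$ reaches a target set before a reference set. C\'erou, Martel and Rousset computed the exponential growth rate of its large sample size relative variance, and called an importance function weakly asymptotically efficient when this rate vanishes. This paper determines how large the variance can then be. Smooth diffusions with additive noise and smooth importance functions are considered in dimension $d\geq2$. The region between the two sets is compact and carries a strict Lyapunov function, some transversality is required, and the target is harder to reach from the reference set than from the initial condition. In this setting, weak asymptotic efficiency forces a relative variance $O(\eps^{-d})$, and the geometric sufficient condition of the same authors forces $O(\eps^{-(d+1)/2})$. Optimal trajectories may be non-unique or degenerate. Both orders are attained, for a Brownian motion with constant drift, by importance functions arbitrarily $C^1$-close to the optimal one. In infinite dimension, with a continuous importance function, the sufficient condition allows a variance above any prescribed sub-exponential function.
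\end{abstract}

\tableofcontents

\section{Introduction}

Consider a diffusion $\pa X$ started at $x_0$, whose noise has variance of order $\eps$. Let $p$ be the probability that it hits a target set $B=\set{\xi\geq1}$ before a reference set $A$. The Adaptive Multilevel Splitting (AMS) algorithm of~\cite{CG07} estimates $p$ with $N$ interacting clones, which are ranked by the \emph{importance function} $\xi$. As $N\to+\infty$ the estimator is asymptotically normal with variance $\sigma^2/N$, see~\cite{CDGR}. The object of this paper is the relative variance
\[
\calV\eqdef\sigma^2/p^2 .
\]
It is never smaller than $|\log p|$, which has order $1/\eps$. Equality holds when the level sets of $\xi$ are those of the committor function, the probability of reaching $B$ before $A$ as a function of the starting point.\medskip

C\'erou, Martel and Rousset~\cite{CMR} proved, under large deviations assumptions on a Polish state space, that
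\begin{equation}\label{eq:cmr}
\lim_{\eps\to0}\eps\log\calV=\Lambda\eqdef\sup_l\loss(l).
\end{equation}
The \emph{loss function} is non-negative and explicit in terms of the quasi-potential $U$, see~\eqref{eq:loss}. They call the case $\Lambda=0$ \emph{weak asymptotic efficiency}. They also give a sufficient condition for it, denoted (SC) here: on each level set of $\xi$, a single state minimizes both $U(x_0,\cdot)$ and $U(\cdot,B)$. This is less demanding than the Hamilton-Jacobi sub-solution property that Dean and Dupuis~\cite{DD09} use to design splitting schemes.\medskip

Formula~\eqref{eq:cmr} gives the same conclusion, $\calV=\e^{o(1/\eps)}$, under each of these three conditions. We ask how far that conclusion can be improved, and what is lost by weakening the condition.\medskip

We answer for smooth diffusions with additive noise in dimension $d\geq2$, and for smooth $\xi$ without critical points. The region between $A$ and $B$ is compact, connected, and carries a strict Lyapunov function. The drift crosses the initial and final level sets downwards, and $B$ is harder to reach from $A$ than from $x_0$ (Assumptions~\ref{ass:geom} to~\ref{ass:A}). The answer is the following.
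\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c}
Condition on $\xi$ & Largest possible order of $\calV$\\\hline
a $C^2$ reparametrization is a sub-solution with optimal value & $\eps^{-1}$\\
the sufficient condition (SC) & $\eps^{-(d+1)/2}$\\
weak asymptotic efficiency & $\eps^{-d}$
\end{tabular}
\end{center}
The first line is elementary and is included for comparison. The other two are the main result. The upper bound in the last line is the case $\Lambda=0$ of the estimate
\[
\calV\leq C\eps^{-d}\,\e^{\Lambda/\eps},
\]
which holds for every importance function in our class. The matching examples use a Brownian motion with constant drift and a flat target. Only $\xi$ is modified, by a perturbation that is arbitrarily small in $C^1$.\medskip

The exponents grow with the dimension, and no rate survives in the general framework of~\cite{CMR}. Given any sub-exponential function of $1/\eps$, we construct an infinite dimensional example with a continuous $\xi$. It satisfies their assumptions and (SC), and its variance exceeds that function for all small $\eps$.\medskip

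The difficult part is the upper bound. The variance is an integral over levels of a product of four hitting probabilities. When optimal trajectories are degenerate, each of the four can exceed its large deviations approximation by a factor $\eps^{-(d-1)/2}$. Bounding them separately gives the exponent $2d-1$. To reach $d$, we show that the committor function has a bounded prefactor at the states which generate the variance, however degenerate it is elsewhere. The exception is a singularity at $x_0$, which another factor compensates exactly.\medskip

Notations are collected in Section~\ref{sec:notations}. Section~\ref{sec:main} gives the setting and the statements. Section~\ref{sec:insights} interprets them and discusses related work. The upper bounds are proved in Section~\ref{sec:proofs}, and the examples are constructed in Section~\ref{sec:examples}.

\section{Summary of notations}\label{sec:notations}

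The algorithm is invariant under increasing reparametrizations of $\xi$, so we normalize
\[
\xi(x_0)=0,\qquad A=\set{\xi\leq-1},\qquad B=\set{\xi\geq1}.
\]
For $l\in[0,1]$ we write $\Sigma_l=\set{\xi=l}$, $K_l=\set{-1\leq\xi\leq l}$ and $K=K_1$. The distance is $|x-y|$ and balls are denoted $\ball(x,r)$. Throughout,
\[
m\eqdef(d-1)/2 .
\]

Trajectories are written in bold, and the dependence on $\eps$ is usually dropped. The hitting times of $A$, $B$ and $\set{\xi\geq l}$ by $\pa X$ are $\tau_A$, $\tau_B$ and $\tau_l$. We set
\[
q(x)\eqdef\P_x[\tau_B<\tau_A],\qquad
\gamma_l(\varphi)\eqdef\E_{x_0}[\varphi(\pa X_{\tau_l});\,\tau_l<\tau_A],
\]
\[
p_l\eqdef\gamma_l(1),\qquad p\eqdef p_1,\qquad\eta_l\eqdef\gamma_l/p_l,\qquad\Gamma_l\eqdef\gamma_l(q^2).
\]
The strong Markov property gives $\gamma_l(q)=p$.\medskip

The positive constants $c$ and $C$ may change from line to line. They depend on the drift, on $\xi$ and on $x_0$. They never depend on $\eps$, on the level, or on the states under consideration. All estimates are meant for $\eps$ small enough.

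\section{Framework and results}\label{sec:main}

\subsection{The diffusion and the loss function}

Except in Theorem~\ref{th:infinite}, the state space $E$ is either $\R^d$ or the cylinder $\R\times\T^{d-1}$, where $d\geq2$ and $\T=\R/4\mathbb Z$. The process solves
\[
\dd\pa X_t=b(\pa X_t)\,\dd t+\sqrt{2\eps}\,\dd W_t ,
\]
with $b$ smooth, bounded, and with bounded derivatives. Its generator, Hamiltonian and rate function (or \emph{action}) are
\[
\calL=\eps\Delta+b\cdot\nabla,\qquad H(x,P)=|P|^2+b(x)\cdot P,\qquad I(\pa x)=\frac14\int_0^T|\dot{\pa x}_s-b(\pa x_s)|^2\dd s .
\]
The last two are related by the identity
\begin{equation}\label{eq:legendre}
\tfrac14|v-b|^2=P\cdot v-H(x,P)+\tfrac14|v-b-2P|^2 .
\end{equation}
A \emph{sub-solution} is a Lipschitz function $\psi$ with $H(x,\nabla\psi)\leq0$ almost everywhere.\medskip

Let $U(x,y)$ be the infimum of $I$ over trajectories of any duration from $x$ to $y$ in $\set{\xi\geq-1}$. Let $U^{(l)}(x,y)$ be the same infimum over trajectories in $K_l$. When an argument is a set, an infimum over that set is taken. We abbreviate
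\[
f_l\eqdef U^{(l)}(x_0,\cdot),\qquad g\eqdef U(\cdot,B),\qquad u(l)\eqdef U(x_0,\Sigma_l)=\inf_{\Sigma_l}f_l,\qquad U_*\eqdef u(1).
\]
The loss function of~\cite{CMR} is
\begin{equation}\label{eq:loss}
\loss(l)\eqdef2U_*-u(l)-\inf_{\Sigma_l}\,(f_l+2g),\qquad\Lambda\eqdef\sup_{l\in[0,1]}\loss(l).
\end{equation}
Cutting a nearly optimal trajectory from $x_0$ to $B$ at its first visit to $\Sigma_l$ shows that $\loss(l)\geq0$. Since $\inf_{\Sigma_l}[U(x_0,\cdot)+g]=U_*$, the sufficient condition described in the introduction can be written
\begin{equation}\label{eq:SC}\tag{SC}
g\geq U_*-u(l)\quad\text{on }\Sigma_l,\qquad\text{for all }l\in[0,1].
\end{equation}
Adding the inequality $f_l+g\geq U_*$ shows that it implies $\Lambda=0$.

\subsection{The algorithm and its asymptotic variance}

We consider the last particle version of AMS. It starts with $N$ independent trajectories, stopped at $\tau_A\wedge\tau_B$. At each iteration, the trajectory with the smallest maximum of $\xi$ is removed. It is replaced by a copy of a uniformly chosen survivor, which is resimulated from the time it first exceeds that maximum. If $n$ iterations are needed to bring all trajectories to $B$, the estimator is $p^N=(1-1/N)^n$.

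\begin{The}[{\cite[Corollary 2.8]{CDGR}}]\label{th:clt}
Let $\pa X$ be a Feller process with continuous paths on a locally compact Polish space, and let $\xi$ be continuous. Assume that from every $x\in\set{0\leq\xi\leq1}$, almost surely, $\pa X$ enters $\set{\xi>\xi(x)}$ immediately, hits $A$ and its interior at the same time, and satisfies $\tau_A\wedge\tau_B<+\infty$. Assume also that $\inf_{\Sigma_0}q>0$. Then $\sqrt N(p^N-p)$ converges in law to a centered Gaussian with variance
\begin{equation}\label{eq:sigma}
\sigma^2=-p^2\log p+2\int_0^1\mathrm{Var}_{\eta_l}(q)\,p_l\,\dd(-p_l).
\end{equation}
\end{The}

By ellipticity, these hypotheses hold under Assumption~\ref{ass:geom} below. We use~\eqref{eq:sigma} only through the next lemma, whose ingredients appear in~\cite[Section 5.7]{CMR}.

\begin{Lem}\label{lem:var}
In the setting of Theorem~\ref{th:clt}, let $J=\int_0^1\Gamma_l\,\dd(-p_l)$ and $n=\lceil1/\eps\rceil$. For every $l\in[0,1]$,
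\[
p_l\Gamma_l-p^2\ \leq\ J\ \leq\ \sigma^2\ \leq\ 2J\ \leq\ 2\sum_{k=1}^np_{(k-1)/n}\,\Gamma_{k/n}.
\]
\end{Lem}

\begin{proof}
The immediate entrance hypothesis makes $l\mapsto p_l$ continuous, and $p_0=1$. Since $\mathrm{Var}_{\eta_l}(q)p_l=\Gamma_l-p^2/p_l\geq0$, we have $\sigma^2=2J+p^2\log p$ and $J\geq-p^2\log p$. Hence $J\leq\sigma^2\leq2J$. Next, $q(\pa X_{t\wedge\tau_A\wedge\tau_B})$ is a bounded martingale, so $\Gamma_l$ is non-decreasing in $l$, with $\Gamma_1=p$. This gives the last inequality, and also $J\geq\Gamma_l(p_l-p)\geq p_l\Gamma_l-p^2$.
\end{proof}

\subsection{Assumptions and first consequences}

\begin{Ass}\label{ass:geom}
The function $\xi$ is smooth, $K$ is compact and connected, and $\nabla\xi\neq0$ on $K$.
\end{Ass}

\begin{Ass}\label{ass:drift}
There is a smooth function $V$ with $b\cdot\nabla V<0$ on $K$. Moreover $b\cdot\nabla\xi<0$ on $\Sigma_0\cup\Sigma_1$.
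\end{Ass}

The first part holds, for instance, when $b=-\nabla V$ does not vanish on $K$. No sign is imposed on $b\cdot\nabla\xi$ at intermediate levels.

\begin{Ass}\label{ass:A}
$U(\partial A,B)>U(x_0,B)$.
\end{Ass}

The algorithm requires $A$ to lie strictly below the initial level of the importance function. Assumption~\ref{ass:A} says that the limiting committor function $-g$ meets this requirement too.

\begin{Lem}\label{lem:basic}
Under Assumptions~\ref{ass:geom} and~\ref{ass:drift}, the following holds for all $l\in[0,1]$.
\begin{enumerate}[(a)]
\item $U^{(l)}(x,y)\leq C|x-y|$ on $K_l$, and $u$ is Lipschitz. Every sub-solution on $K_l$ is $C$-Lipschitz. A function such that $\psi(\pa x_T)-\psi(\pa x_0)\leq I(\pa x)$ for all trajectories in $K_l$ is a sub-solution on $K_l$. In particular $f_l$ and $-g$ are sub-solutions.
\item There are a smooth $\psi_0$ and $\kappa>0$ with $H(x,\nabla\psi_0)\leq-\kappa$ on $K$. Every trajectory in $K$ satisfies
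\begin{equation}\label{eq:coerc}
\int_0^T(1+|\dot{\pa x}_s|^2)\,\dd s\leq C\big(I(\pa x)+|\pa x_T-\pa x_0|\big),
\end{equation}
and the infima defining $f_l(y)$ and $u(l)$ are attained.
\item $f_l(y)\geq c|y-x_0|$ on $\Sigma_l$, and $U(\partial A,\Sigma_0)>0$. Condition~\eqref{eq:SC} implies Assumption~\ref{ass:A}.
\end{enumerate}
\end{Lem}

\begin{proof}
(a) The flow of $\nabla\xi/|\nabla\xi|^2$ identifies $K_l$ with $\Sigma_0\times[-1,l]$. So two points of $K_l$ are joined in $K_l$ by a curve of length at most $C|x-y|$. At unit speed, a curve has action at most $C$ times its length. Sub-solutions satisfy $|\nabla\psi|\leq|b|$. These facts give the Lipschitz statements. Testing the inequality on short segments gives $\nabla\psi\cdot v\leq\frac14|v-b|^2$ for all $v$ at points of differentiability, which is $H\leq0$ by~\eqref{eq:legendre}.

(b) Take for $\psi_0$ a small positive multiple of $V$. Integrating~\eqref{eq:legendre} with $P=\nabla\psi_0$ gives~\eqref{eq:coerc}. Minimizers then exist by lower semi-continuity.

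(c) Let $\theta$ be smooth and non-decreasing, with $\theta'(0)>0$ and with $\theta'$ small and supported near $0$. Since $b\cdot\nabla\xi<0$ near $\Sigma_0$, the function $\theta\circ\xi$ is a sub-solution, and it is strict on a closed ball of some radius $r_0$ around $x_0$. By~\eqref{eq:legendre}, for $c$ small, the increments of $\theta\circ\xi+c\min(|x-x_0|,r_0)$ along trajectories are bounded by the action. This gives the first claim. Using $\theta\circ\xi$ alone gives $U(\partial A,\Sigma_0)\geq\theta(0)-\theta(-1)>0$. Finally, \eqref{eq:SC} at $l=0$ yields $U(\partial A,B)\geq U(\partial A,\Sigma_0)+U_*$.
\end{proof}

\subsection{Main results}

\begin{The}[Upper bounds]\label{th:upper}
Let Assumptions~\ref{ass:geom} and~\ref{ass:drift} hold.
\begin{enumerate}[(i)]
\item Under Assumption~\ref{ass:A}, $\calV\leq C\eps^{-d}\,\e^{\Lambda/\eps}$.
\item Under~\eqref{eq:SC}, $\calV\leq C\eps^{-(d+1)/2}$.
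\item If $\Theta\circ\xi$ is a sub-solution on $K$ for some $C^2$ function $\Theta$ with $\Theta(1)-\Theta(0)=U_*$, then $\calV\leq C\eps^{-1}$.
\item If $\Lambda=0$, then $\calV\leq C\eps^{-(2d-1)}$ even without Assumption~\ref{ass:A}.
\end{enumerate}
\end{The}

The next statement concerns a model in which $x_1$ is an optimal importance function, with $\calV\sim1/\eps$.

\begin{The}[The exponents are sharp]\label{th:sharp}
Let $d\geq2$, $E=\R\times\T^{d-1}$, $b=-e_1$, $x_0=0$, $A=\set{x_1\leq-1}$ and $B=\set{x_1\geq1}$. Every $C^1$ neighbourhood of $x\mapsto x_1$ contains two smooth importance functions for these sets, both satisfying Assumptions~\ref{ass:geom} to~\ref{ass:A}, such that:
\begin{enumerate}[(i)]
\item the first has $\Lambda=0$ and $c\eps^{-d}\leq\calV\leq C\eps^{-d}$;
\item the second satisfies~\eqref{eq:SC} and $c\eps^{-(d+1)/2}\leq\calV\leq C\eps^{-(d+1)/2}$.
\end{enumerate}
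\end{The}

\begin{The}[No rate in infinite dimension]\label{th:infinite}
Consider the same model on $E=\R\times\T^{\mathbb N}$, with the product topology and independent coordinates. Let $\vartheta:(0,1]\to(0,+\infty)$ tend to $0$ at $0$. There is a continuous importance function, independent of $\eps$, for which the hypotheses of Theorem~\ref{th:clt}, Assumptions 1 to 4 of~\cite{CMR} and~\eqref{eq:SC} all hold, and
\[
\calV\geq\e^{\vartheta(\eps)/\eps}\qquad\text{for all small }\eps .
\]
\end{The}

\section{Interpretation and related work}\label{sec:insights}

This section is informal and is not used in the proofs.

\subsection{Where the powers of $\eps$ come from}

In Lemma~\ref{lem:var}, about $1/\eps$ levels each contribute $p_l\Gamma_l/p^2$ to the relative variance. In~\cite[Section 4.3]{CMR}, the loss is split into an underestimation part, attached to $p_l$, and an overestimation part, attached to $\Gamma_l$. Each part vanishes when the optimal trajectory from $x_0$ to $B$ solves a certain minimization problem on $\Sigma_l$. The loss does not see how many other solutions these problems have.\medskip

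A level set contains about $\eps^{-m}$ cells of diameter $\sqrt\eps$, and each cell containing a minimizer contributes its share. The two parts can therefore each cost a factor $\eps^{-m}$, and
\[
\eps^{-d}=\eps^{-1}\times\eps^{-m}\times\eps^{-m}.
\]
Condition~\eqref{eq:SC} removes the factor attached to $\Gamma_l$. The sub-solution property removes both.\medskip

One could fear a further factor $\eps^{-2m}$, because $\Gamma_l$ involves $q^2$, and $q$ has a large prefactor at states from which many optimal trajectories lead to $B$. However, the definition of $\Lambda$ says that
\[
2g(y)\geq2U_*-\Lambda-u(\xi(y))-f_{\xi(y)}(y).
\]
Away from the extreme levels, the right-hand side is semi-convex. The variance is generated where the two sides nearly touch, and a function touched from below by a semi-convex one cannot have a concave corner there. Proposition~\ref{pro:q} makes this quantitative.

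\subsection{Practical consequences and limitations}

It is suggested in~\cite[Section 4.6]{CMR} that importance functions could be tuned using rough estimates of the variance or of the loss. Theorem~\ref{th:sharp} shows that two exact minimizers of the loss can differ in variance by a factor of order $|\log p|^{d-1}$. Theorem~\ref{th:upper} shows that, under our assumptions, they cannot differ by more.\medskip

These are worst-case statements. The examples rely on exact ties between trajectories, and we make no claim about generic $\xi$. As in~\cite{CMR}, the limit $N\to+\infty$ is taken first. We do not treat multiplicative noise. Without Assumption~\ref{ass:A}, we only locate the optimal exponent for weakly efficient $\xi$ between $d$ and $2d-1$.

\subsection{Comparison to previous work}

The efficiency results of~\cite{DD09} and~\cite{CMR} are on the logarithmic scale. The closest refinement we know is due to Blanchet, Leder and Shi~\cite{BLS}. For Jackson networks and one explicit sub-solution, they improve the sub-exponential cost of the scheme of~\cite{DD09} to a polynomial upper bound, which they note is not sharp. Here the bounds cover a whole class of dynamics and importance functions, and they are attained.\medskip

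Precise prefactors for small noise probabilities are classical when the optimal trajectory is unique and non-degenerate, see~\cite{FJ92,GSV}. Without such a hypothesis, Chaintron and Daudin~\cite{CD25} and, independently, Cirant and Goffi~\cite{CG25} obtained the vanishing viscosity rate $\eps|\log\eps|$ for finite horizon problems without boundary. This amounts to a polynomial prefactor for a single expectation. Item (iv) of Theorem~\ref{th:upper} is what one gets by multiplying bounds of that type. Items (i) and (ii) use the fact that the factors cannot all be extremal at once.\medskip

Several tools are borrowed. Lemma~\ref{lem:agmon} uses the exponentially weighted energy method of Agmon~\cite{Agmon} and Davies~\cite{Davies}. In Lemma~\ref{lem:phase}, cutting trajectories at a fixed time to handle degeneracy goes back to Molchanov~\cite{Molchanov}. The semi-convex regularization used there is the Lasry-Lions sup-convolution~\cite{LL86}, also used in~\cite{CD25}, in the Lax-Oleinik form of Bernard~\cite{Bernard}. Proving semi-concavity by deforming optimal trajectories is standard~\cite{CS04}.

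\section{Prefactor estimates and proof of the upper bounds}\label{sec:proofs}

Assumptions~\ref{ass:geom} and~\ref{ass:drift} are in force throughout this section.

\subsection{Bounds from sub-solutions}

A sub-solution whose Laplacian is bounded above controls hitting probabilities with no loss in the prefactor.

\begin{Lem}\label{lem:barrier}
Let $\psi$ be a sub-solution on $K_l$ with $\psi\geq0$ on $\Sigma_l$, and with $\Delta\psi\leq M$ in the interior in the sense of distributions. Then $\P_x[\tau_l<\tau_A]\leq C_M\,\e^{\psi(x)/\eps}$ on $K_l$.
\end{Lem}

\begin{proof}
Let $\tilde\psi=\psi+\lambda\eps\,(\psi_0-\psi-\min_{K_l}(\psi_0-\psi))$, so that $0\leq\tilde\psi-\psi\leq C\lambda\eps$. By convexity, $H(x,\nabla\tilde\psi)\leq-\lambda\eps\kappa$. For $\lambda$ large, depending on $M$,
\[
\calL\,\e^{\tilde\psi/\eps}=\e^{\tilde\psi/\eps}\big(\Delta\tilde\psi+H(x,\nabla\tilde\psi)/\eps\big)\leq0
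\]
in the weak sense. The weak maximum principle~\cite[Theorem 8.1]{GT} concludes.
\end{proof}

A general sub-solution loses at most a factor $\eps^{-m}$.

\begin{Lem}\label{lem:agmon}
Let $\psi$ be a sub-solution on $K_l$, and let $F>0$ be Lipschitz on $K_l$ with $|\nabla\log F|\leq d/\eps$. Then for all $x\in K_l$,
\[
\E_x\big[F(\pa X_{\tau_l})\,\e^{\psi(\pa X_{\tau_l})/\eps};\,\tau_l<\tau_A\big]\leq C\eps^{-m}\,\e^{\psi(x)/\eps}\,\|F\|_{L^2(\Sigma_l)},
\]
where $C$ does not depend on $\psi$ or $F$.
\end{Lem}

\begin{proof}
Write $\|F\|=\|F\|_{L^2(\Sigma_l)}$ and $O=K_l\cap\ball(x,\eps)$.\medskip

\emph{Making $\psi$ strict near $x$.} Add a constant to $\psi$ so that $\psi(x)=\psi_0(x)$. Then $|\psi-\psi_0|\leq C_1\eps$ on $O$. Fix $\lambda>\|\mathrm{div}\,b\|_\infty/\kappa$ and set
\[
\tilde\psi=\psi_0+\theta(\psi-\psi_0),\qquad\theta(s)=(1-\lambda\eps)\,\mathrm{sign}(s)\,(|s|-C_1\eps)^+ .
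\]
We have $|\tilde\psi-\psi|\leq C\eps$, so it suffices to prove the claim for $\tilde\psi$. Almost everywhere, $\nabla\tilde\psi$ equals either $\nabla\psi_0$ or $\lambda\eps\nabla\psi_0+(1-\lambda\eps)\nabla\psi$, and on $O$ it equals $\nabla\psi_0$. Hence $\tilde H=H(\cdot,\nabla\tilde\psi)$ satisfies $\tilde H\leq-\lambda\eps\kappa$ on $K_l$ and $\tilde H\leq-\kappa$ on $O$. It follows that
\begin{equation}\label{eq:pot}
\tfrac12\mathrm{div}\,b-\tilde H/\eps\geq\frac{\kappa}{2\eps}\mathbf 1_O .
\end{equation}

\emph{Energy estimate.} Let $v\in H^1$ solve $\calL v=0$ in $K_l$, with $v=F\e^{\tilde\psi/\eps}$ on $\Sigma_l$ and $v=0$ on $\partial A$. We must bound $a=v\e^{-\tilde\psi/\eps}$ at $x$. Testing the equation against $z\e^{-\tilde\psi/\eps}$, with $z\in H^1_0$, gives $\calB(a,z)=0$, where
\[
\calB(a,z)=\int_{K_l}\eps\nabla a\cdot\nabla z+\nabla\tilde\psi\cdot(a\nabla z-z\nabla a)-z\,b\cdot\nabla a-\frac{\tilde H}\eps az .
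\]
Let $a_0=F\,(1-(l-\xi)/\eps)^+$ and choose $z=a-a_0\in H_0^1$. An integration by parts and~\eqref{eq:pot} give
\[
\eps\|\nabla z\|_2^2+\frac\kappa{2\eps}\int_Oz^2\leq\calB(z,z)=-\calB(a_0,z).
\]
The function $a_0$ is supported in the layer $S=\set{l-\eps\leq\xi\leq l}$, where $a_0+\eps|\nabla a_0|\leq CF$. The hypothesis on $F$ gives $\|F\|_{L^2(S)}\leq C\sqrt\eps\|F\|$. Since $z$ vanishes on $\Sigma_l$, the Poincar\'e inequality gives $\|z\|_{L^2(S)}\leq C\eps\|\nabla z\|_2$. Therefore
\[
|\calB(a_0,z)|\leq C\int_SF\,(|\nabla z|+|z|/\eps)\leq C\sqrt\eps\,\|F\|\,\|\nabla z\|_2\leq\eps\|\nabla z\|_2^2+C\|F\|^2 .
\]
We obtain $\int_Oz^2\leq C\eps\|F\|^2$, and then $\int_Oa^2\leq C\eps\|F\|^2$.\medskip

\emph{Pointwise bound.} After a dilation by $1/\eps$, the equation becomes $\Delta v+b\cdot\nabla v=0$, with bounded coefficients. The weight $\e^{\tilde\psi/\eps}$ varies by a bounded factor on $O$. The local maximum principle up to the boundary~\cite[Theorems 8.17 and 8.25]{GT} thus gives
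\[
a(x)\leq C\eps^{-d/2}\|a\|_{L^2(O)}+C\sup_{\Sigma_l}F .
\]
Finally $\sup_{\Sigma_l}F\leq C\eps^{-m}\|F\|$, because $F$ varies by a bounded factor on balls of radius $\eps$.
\end{proof}

To keep track of low levels we use the weight
\[
\omega_l(y)\eqdef\frac{l+\eps}{|y-x_0|+l+\eps}.
\]

\begin{Lem}\label{lem:pl}
For all $l\in[0,1]$,
\[
\gamma_l\big(\omega_l^{2m}\e^{f_l/\eps}\big)\leq C\eps^{-m}(l+\eps)^m
\qquad\text{and}\qquad
p_l\leq C\eps^{-m}(l+\eps)^m\,\e^{-u(l)/\eps}.
\]
\end{Lem}

\begin{proof}
The area of $\Sigma_l\cap\ball(x_0,r)$ is at most $Cr^{2m}$. Summing over dyadic shells gives $\|\omega_l^{2m}\|_{L^2(\Sigma_l)}\leq C(l+\eps)^m$. The first bound is then Lemma~\ref{lem:agmon} with $\psi=f_l$ and $x=x_0$.

By Lemma~\ref{lem:basic}, on $\Sigma_l$ we have $|y-x_0|\leq Cf_l\leq C(l+f_l-u(l))$. Hence $1/\omega_l\leq C(1+(f_l-u(l))/\eps)$, and so $\omega_l^{2m}\e^{(f_l-u(l))/\eps}\geq c$. The second bound follows from the first.
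\end{proof}

\subsection{Tilting along extremals}

An \emph{extremal} is a solution of Hamilton's equations
\[
\dot{\pa x}=b(\pa x)+2P,\qquad\dot P=-Db(\pa x)^TP .
\]
Its action is $\int|P|^2$, and $H$ is constant along it. If $H=0$, then $|P|^2=P\cdot\dot{\pa x}$.\medskip

Start $\pa X$ at $\pa x_0$, lift it to $\R^d$ if necessary, and set $\pa Y=\pa X-\pa x$. Let $\Q$ be the law under which $\pa X$ has drift $b(\pa X_s)+2P_s$, with driving Brownian motion $\tilde W$. Girsanov's theorem gives
\[
-\eps\log\frac{\dd\P}{\dd\Q}\Big|_{\mathcal F_t}=\int_0^t|P_s|^2\dd s+\sqrt{2\eps}\int_0^tP_s\cdot\dd\tilde W_s .
\]
On the other hand $\dd(P\cdot\pa Y)=P\cdot[b(\pa X)-b(\pa x)-Db(\pa x)\pa Y]\dd s+\sqrt{2\eps}P\cdot\dd\tilde W$. Hence
\begin{equation}\label{eq:girsanov}
-\eps\log\frac{\dd\P}{\dd\Q}\Big|_{\mathcal F_t}=\int_0^t|P_s|^2\dd s+P_t\cdot\pa Y_t+R_t,\qquad|R_t|\leq C\int_0^t|P_s||\pa Y_s|^2\dd s,
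\end{equation}
with $R=0$ when $b$ is constant. Gronwall's lemma gives
\begin{equation}\label{eq:gronwall}
\sup_{s\leq t}|\pa Y_s|\leq\e^{Ct}\sqrt{2\eps}\,\sup_{s\leq t}|\tilde W_s| .
\end{equation}
In particular, for fixed $t$, the \emph{tube} $\{\sup_{s\leq t}|\pa Y_s|\leq\sqrt\eps\}$ has $\Q$-probability at least $c$.

\begin{Lem}\label{lem:plower}
If Assumption~\ref{ass:A} holds, or if $\Lambda=0$, then $p\geq c\,\e^{-U_*/\eps}$.
\end{Lem}

\begin{proof}
Let $\pa x:[0,T]\to K$ be a minimizer for $u(1)$, stopped at its first visit to $\Sigma_1$. We claim that it does not touch $\partial A$. This is clear under Assumption~\ref{ass:A}. Suppose now that $\Lambda=0$ and that $\pa x$ touches $\partial A$, having reached the maximal level $l'<1$ before. For $l>l'$, let $\alpha$ be its action up to the first visit to $\Sigma_l$. Then $\alpha\geq u(l')+U(\partial A,\Sigma_0)$ and $\inf_{\Sigma_l}(f_l+2g)\leq2U_*-\alpha$. So $\loss(l)\geq\alpha-u(l)>0$ for $l$ close to $l'$, a contradiction.\medskip

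Thus $\pa x$ is an extremal. Since its duration and its end point on $\Sigma_1$ are free, $H=0$ and $P_T=\mu\nabla\xi(\pa x_T)$ for some $\mu$. We have $\mu\neq0$ because $U_*>0$. The equation $H=0$ then gives $\dot{\pa x}_T\cdot\nabla\xi=-b\cdot\nabla\xi>0$.

Extend the extremal to $[0,T+1]$. On the corresponding tube, $\tau=\tau_B$ satisfies $\tau<\tau_A$ and $|\tau-T|\leq C\sqrt\eps$. There, the right-hand side of~\eqref{eq:girsanov} at time $\tau$ equals
\[
U_*+\int_T^\tau P_s\cdot\dot{\pa x}_s\,\dd s+P_\tau\cdot\pa Y_\tau+O(\eps)=U_*+P_T\cdot(\pa X_\tau-\pa x_T)+O(\eps)=U_*+O(\eps).
\]
The last step holds because $\pa X_\tau$ and $\pa x_T$ lie on $\Sigma_1$ at distance $O(\sqrt\eps)$, and $P_T$ is normal to $\Sigma_1$. The tube has $\Q$-probability at least $c$, which concludes.
\end{proof}

\subsection{A bound on the committor function by an integral over momenta}

In this subsection and the next, Assumption~\ref{ass:A} holds. Define $G=\min(g,U_*)$ on $\set{\xi\geq-1}$ and $G=U_*$ on $A$. Then
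\begin{equation}\label{eq:G}
G(\pa x_0)\leq G(\pa x_T)+I(\pa x)\qquad\text{for every trajectory in }E .
\end{equation}
This is clear if $\pa x$ avoids $A$ or ends in $A$. Otherwise, the part of $\pa x$ after its last visit to $A$ shows that $g(\pa x_T)+I(\pa x)\geq U(\partial A,B)\geq U_*$. So $A$ is no longer a constraint on trajectories.

\begin{Lem}\label{lem:top}
There is $\delta\in(0,1/2)$ such that $q\leq C\e^{-G/\eps}$ on $\set{1-\delta\leq\xi\leq1}$, and $b\cdot\nabla\xi<0$ on $\set{0\leq\xi\leq\delta}$.
\end{Lem}

\begin{proof}
On $\Sigma_1$, the vector $P=-(b\cdot\nabla\xi)\nabla\xi/|\nabla\xi|^2$ satisfies $H=0$ and $(b+2P)\cdot\nabla\xi>0$. The method of characteristics gives a smooth solution of $H(x,\nabla\psi)=0$ near $\Sigma_1$, with $\psi=0$ and $\nabla\psi=P$ on $\Sigma_1$. From a point $y\in K$ near $\Sigma_1$, the flow of $b+2\nabla\psi$ reaches $\Sigma_1$ with action $-\psi(y)$. Hence $\psi(y)\leq-G(y)$.

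Let $\theta$ be smooth, with $0\leq\theta'\leq1$, equal to the identity near $0$, and constant below a small negative value. Then $\theta\circ\psi$ extends by a constant to a smooth sub-solution on $K$. Lemma~\ref{lem:barrier} gives the first claim. The second holds by continuity.
\end{proof}

The next lemma is the main estimate. It bounds $q(y)$ in terms of the behaviour of $G$ near $y$.

\begin{Lem}\label{lem:phase}
There are constants $c_0,C_0,M$ such that, whenever $0\leq\xi(y)\leq1-\delta$,
\[
q(y)\leq C\e^{-U_*/\eps}+C\eps^{-d/2}\int_{|P|\leq M}\e^{-\calG(y,P)/\eps}\,\dd P,
\]
where
\[
\calG(y,P)\eqdef c_0H(y,P)^2+\sup_{|v|\leq1}\big[G(y+v)+P\cdot v-C_0|v|^2\big].
\]
\end{Lem}

\begin{proof}
We work on $\R^d$, lifting periodically if $E$ is a cylinder. Fix $\varrho\in(0,1]$ smaller than the distance from $\set{0\leq\xi\leq1-\delta}$ to $A\cup B$. Since $b$ is bounded, for $t\in(0,1]$ small enough the Gaussian tail bound gives
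\begin{equation}\label{eq:tail}
\P_y\Big[\sup_{s\leq t}|\pa X_s-y|>\varrho\Big]\leq C\e^{-U_*/\eps}.
\end{equation}
We fix such a $t$, subject to one more smallness condition given in Step 3. Constants may depend on $t$ unless stated otherwise.\medskip

\emph{Step 1: actions in fixed time.} Let $h_s(x,z)$ be the least action from $x$ to $z$ in time $s$, without any constraint. It is attained by an extremal. Suppose that $s\in\set{t/2,t}$ and that $|x-z|$ is bounded by a constant. The equation for $P$ is linear and $\int|P|^2=h_s(x,z)$, so $P$ is bounded. Change the time of the minimizer linearly and add an affine function of time to move its end points. The action of the new trajectory is smooth in the parameters, and the first variation formula gives
\begin{equation}\label{eq:semi}
h_{s+s'}(x+v,z+v')\leq h_s(x,z)-P_0\cdot v+P_s\cdot v'-s'H(x,P_0)+C(|v|^2+|v'|^2+s'^2)
\end{equation}
for $|v|,|v'|\leq1$ and $|s'|\leq s/2$.\medskip

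\emph{Step 2: a semi-convex regularization.} Let
\[
\check G(z)\eqdef\sup_x\,[G(x)-h_{t/2}(x,z)].
\]
Following the flow of $b$ backwards from $z$ gives $\check G\geq0$, and~\eqref{eq:G} gives $\check G\leq G$. The supremum is attained at some $x$ with $h_{t/2}(x,z)\leq U_*$, hence at bounded distance from $z$. By~\eqref{eq:semi}, $\check G$ is semi-convex, so $\Delta\check G\geq-C$.

Cutting a trajectory at time $t/2$ before its end and using~\eqref{eq:G}, we get
\begin{equation}\label{eq:check}
G(x)\leq\check G(z)+h_s(x,z)\qquad\text{for all }x,z\text{ and all }s\geq t/2 .
\end{equation}
By concatenation, $\check G(\pa x_0)\leq\check G(\pa x_T)+I(\pa x)$ for every trajectory. So $-\check G$ is a sub-solution, and it vanishes on $B$. Lemma~\ref{lem:barrier} gives $q\leq C\e^{-\check G/\eps}$ on $K$. With~\eqref{eq:tail} and the Markov property,
\begin{equation}\label{eq:markov}
q(y)\leq C\e^{-U_*/\eps}+C\,\E_y\big[\e^{-\check G(\pa X_t)/\eps};\,|\pa X_t-y|\leq\varrho\big].
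\end{equation}

\emph{Step 3: sorting end points by initial momentum.} Tile $\R^d$ by closed cubes $Q$ of side $\sqrt\eps$. Let $Z_Q$ be the compact set of points $z$ with $|z-y|\leq\varrho$ such that some minimizer for $h_t(y,z)$ has $P_0\in Q$. These sets cover $\ball(y,\varrho)$ and its boundary. They are empty unless $Q$ is contained in a fixed ball $\set{|P|\leq M}$. The Hamiltonian flow is Lipschitz for bounded momenta, so $Z_Q$ has diameter at most $C\sqrt\eps$.

If $Z_Q$ is not empty, pick $z\in Z_Q$ and tilt along its minimizer. On $\set{\pa X_t\in Z_Q}$, inequality~\eqref{eq:semi} gives $h_t(y,\pa X_t)\leq h_t(y,z)+P_t\cdot\pa Y_t+C\eps$. By~\eqref{eq:girsanov},
\[
\E_y\big[\e^{h_t(y,\pa X_t)/\eps};\,\pa X_t\in Z_Q\big]\leq C\,\E_\Q\big[\e^{|R_t|/\eps}\big].
\]
Comparison with a segment gives $\int_0^t|P_s|\dd s\leq(t\,h_t(y,z))^{1/2}\leq1+\|b\|_\infty$. By~\eqref{eq:gronwall}, $|R_t|/\eps\leq C_2\sup_{s\leq t}|\tilde W_s|^2$, where $C_2$ does not depend on $t\leq1$. We require $t$ to be so small that the exponential of this variable is integrable. Then
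\begin{equation}\label{eq:cell}
\E_y\big[\e^{h_t(y,\pa X_t)/\eps};\,\pa X_t\in Z_Q\big]\leq C .
\end{equation}

\emph{Step 4: conclusion.} Let $z\in Z_Q$, with initial momentum $P_0\in Q$. Combining~\eqref{eq:check} and~\eqref{eq:semi}, for $|v|\leq1$ and $|s'|\leq t/2$,
\[
\check G(z)+h_t(y,z)\geq G(y+v)+P_0\cdot v+s'H(y,P_0)-C(|v|^2+s'^2).
\]
Take for $s'$ a small positive multiple of $H(y,P_0)$. For any $P\in Q$ we have $P_0\cdot v\geq P\cdot v-|v|^2-C\eps$ and $H(y,P_0)^2\geq\frac12H(y,P)^2-C\eps$. So, for suitable $c_0$ and $C_0$,
\[
\check G(z)+h_t(y,z)\geq\calG(y,P)-C\eps\qquad\text{for all }z\in Z_Q,\ P\in Q .
\]
With~\eqref{eq:cell}, this gives $\E_y[\e^{-\check G(\pa X_t)/\eps};\pa X_t\in Z_Q]\leq C\e^{-\calG(y,P)/\eps}$ for all $P\in Q$. Average over $P\in Q$, sum over the cubes, and use~\eqref{eq:markov}.
\end{proof}

\subsection{The committor function along the level sets}

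For $y\in\Sigma_l$ with $l\in[0,1]$, define
\[
\phi(y)\eqdef U_*-\tfrac12\big(\Lambda+u(l)+f_l(y)\big),\qquad\phi_{\rm sc}(y)\eqdef U_*-u(l).
\]
Both are at most $U_*$. The definition of $\Lambda$ gives $\phi\leq G$, and~\eqref{eq:SC} gives $\phi_{\rm sc}\leq G$.

\begin{Pro}\label{pro:q}
Under Assumption~\ref{ass:A}, for all $y\in\set{0\leq\xi\leq1}$,
\[
q(y)\leq C\,(|y-x_0|+\eps)^{-m}\,\e^{-\phi(y)/\eps}.
\]
Under~\eqref{eq:SC}, we also have $q(y)\leq C\e^{-\phi_{\rm sc}(y)/\eps}$.
\end{Pro}

\begin{proof}
Let $l=\xi(y)$ and $r=|y-x_0|$, which is bounded. The case $l\geq1-\delta$ is Lemma~\ref{lem:top}. In the other cases we apply Lemma~\ref{lem:phase}, whose first term is harmless because $\phi,\phi_{\rm sc}\leq U_*$.\medskip

\emph{Intermediate levels: $\delta\leq l\leq1-\delta$.} Identify $K$ with $\Sigma_0\times[-1,1]$. In a chart of $\Sigma_0$, write $y=(z_0,l)$ and $\tilde y=(\tilde z,\tilde l)$, where $|\tilde y-y|\leq c$. Consider
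\[
\Phi_{\tilde y}(z,s)=\big(z+\zeta(s)\chi(z)(\tilde z-z_0),\ s+\zeta(s)(\tilde l-l)\big).
\]
Here $\chi$ is a bump function supported in the chart with $\chi(z_0)=1$, and $\zeta$ is a bump function supported in $(0,1)$ with $\zeta(l)=1$. This map fixes $x_0$, sends $y$ to $\tilde y$, and sends $K_l$ into $K_{\tilde l}$ and $\Sigma_l$ into $\Sigma_{\tilde l}$.

Apply it to a minimizer for $f_l(y)$ and to a minimizer for $u(l)$. By~\eqref{eq:coerc}, the actions of the images are functions of $\tilde y$ with uniformly bounded first and second derivatives. They dominate $f_{\tilde l}(\tilde y)$ and $u(\tilde l)$ respectively, with equality at $\tilde y=y$. So there is a vector $\pi$ with $|\pi|\leq C$ such that
\[
G(y+v)\geq\phi(y+v)\geq\phi(y)-\pi\cdot v-C|v|^2,\qquad|v|\leq c .
\]
Taking for $v$ a small multiple of $P-\pi$ gives $\calG(y,P)\geq\phi(y)+c|P-\pi|^2$ for $|P|\leq M$. Lemma~\ref{lem:phase} then yields $q(y)\leq C\e^{-\phi(y)/\eps}$. Under~\eqref{eq:SC} the same argument applies to $\phi_{\rm sc}$.\medskip

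\emph{Low levels: $0\leq l\leq\delta$.} Here $\phi$ is not defined on a neighbourhood of $y$ of fixed size, so we only move along $\Sigma_l$. The term $H^2$ in $\calG$ will control the remaining direction. The subscripts $\tg$ and $\nr$ denote the components tangent and normal to $\Sigma_l$ at $y$, and $b$ stands for $b(y)$. By Lemma~\ref{lem:top}, $|b_\nr|\geq c$. Since $4H(y,P)=|2P+b|^2-|b|^2$, polar coordinates give
\begin{equation}\label{eq:shell}
\int_{|P|\leq M}\e^{-c_0H(y,P)^2/\eps}\,\dd P\leq C\sqrt\eps .
\end{equation}
Taking $v=0$ in $\calG$, this settles the first claim when $r=0$. Assume now that $r>0$.\medskip

Take a chart around $y$ whose last coordinate is $\xi$. Let $\chi_r$ be a bump function with $\chi_r(y)=1$ and $|\nabla\chi_r|\leq C/r$, supported in a ball of radius $cr$ that does not contain $x_0$. For $\tilde y\in\Sigma_l$ with $|\tilde y-y|\leq cr$, the map
\[
x\mapsto x+\chi_r(x)(\tilde y-y)
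\]
preserves $\xi$, fixes $x_0$ and sends $y$ to $\tilde y$. Apply it to a minimizer $\pa x$ for $f_l(y)$. For $k=1,2$, the $k$-th derivatives in $\tilde y$ of the integrand of the action are bounded by $Cr^{-k}(1+|\dot{\pa x}|^2)$. Since $f_l(y)\leq Cr$, inequality~\eqref{eq:coerc} gives $\int(1+|\dot{\pa x}|^2)\leq Cr$. So there is a bounded tangent vector $\pi$ such that
\begin{equation}\label{eq:tangent}
f_l(\tilde y)\leq f_l(y)+2\pi\cdot(\tilde y-y)+\frac Cr|\tilde y-y|^2,\qquad\tilde y\in\Sigma_l,\ |\tilde y-y|\leq cr .
\end{equation}
Choose $\tilde y\in\Sigma_l$ so that $v=\tilde y-y$ has tangent part a small multiple of $r(P_\tg-\pi)$. Its normal part is $O(|v|^2)$. Using $G\geq\phi$ and~\eqref{eq:tangent}, we get for $|P|\leq M$
\begin{equation}\label{eq:Glow}
\calG(y,P)\geq\phi(y)+cr|P_\tg-\pi|^2+c_0H(y,P)^2 .
\end{equation}

Next we show that the line $\set{P_\tg=\pi}$ crosses the sphere $\set{H=0}$ transversally. Follow for a short time a curve in $\Sigma_l$ that arrives at $y$ with a tangent velocity $w$. The increment of $f_l$ is at most the action. Comparing with~\eqref{eq:tangent} gives $2\pi\cdot w\leq\frac14|w-b|^2$. The choice $w=b_\tg+4\pi$ yields $|4\pi+b_\tg|\leq|b|$. Therefore
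\begin{equation}\label{eq:transv}
|2\pi+b_\tg|\leq\tfrac12|4\pi+b_\tg|+\tfrac12|b_\tg|\leq\tfrac12(|b|+|b_\tg|)\leq|b|-c .
\end{equation}
The strict gain comes from the factor $2$ in front of $g$ in the loss function.

If $|P_\tg-\pi|$ is below a small constant, \eqref{eq:transv} shows that $4H=(2P_\nr+b_\nr)^2-\nu^2$, where $\nu\geq c$ depends only on $y$ and $P_\tg$. The integral of $\e^{-c_0H^2/\eps}$ over $P_\nr$ is then at most $C\sqrt\eps$, and the remaining integral over $P_\tg$ is Gaussian, in dimension $2m$, on a bounded set. For the other values of $P_\tg$ we use~\eqref{eq:shell} and gain a factor $\e^{-cr/\eps}$. Altogether, \eqref{eq:Glow} gives
\[
\eps^{-d/2}\int_{|P|\leq M}\e^{-\calG(y,P)/\eps}\dd P\leq C\eps^{-m}(1+r/\eps)^{-m}\e^{-\phi(y)/\eps}=C(r+\eps)^{-m}\e^{-\phi(y)/\eps}.
\]

Finally, $\phi_{\rm sc}$ is constant on $\Sigma_l$. Under~\eqref{eq:SC}, inequalities~\eqref{eq:Glow} and $|2\pi+b_\tg|\leq|b|-c$ therefore hold at every $y\in\Sigma_l$ with $\phi_{\rm sc}$ in place of $\phi$, with $\pi=0$, and with $1$ in place of $r$. The same computation gives the second claim.
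\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}

The hypothesis of (iii) gives $u(l)\geq\Theta(l)-\Theta(0)$, and $g\geq\Theta(1)-\Theta(l)$ on $\Sigma_l$. So it implies~\eqref{eq:SC}, which implies Assumption~\ref{ass:A}. Thus Lemma~\ref{lem:plower} applies in all four cases, and $p\geq c\e^{-U_*/\eps}$.

By Lemma~\ref{lem:var}, $\calV$ is at most $C/\eps$ times the supremum of $p_{l'}\Gamma_l/p^2$ over levels with $0\leq l-l'\leq\eps$. Since $u$ is Lipschitz, Lemma~\ref{lem:pl} gives for such levels
\begin{equation}\label{eq:plprime}
p_{l'}\leq C\eps^{-m}(l+\eps)^m\e^{-u(l)/\eps}.
\end{equation}

(i) On $\Sigma_l$ we have $l\leq C|y-x_0|$, hence $(|y-x_0|+\eps)^{-1}\leq C\omega_l(y)/(l+\eps)$. Proposition~\ref{pro:q} and Lemma~\ref{lem:pl} give
\begin{align*}
\Gamma_l&\leq C(l+\eps)^{-2m}\,\e^{(\Lambda+u(l)-2U_*)/\eps}\,\gamma_l\big(\omega_l^{2m}\e^{f_l/\eps}\big)\\
&\leq C\eps^{-m}(l+\eps)^{-m}\,\e^{(\Lambda+u(l)-2U_*)/\eps}.
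\end{align*}
In the product with~\eqref{eq:plprime} the powers of $l+\eps$ cancel. We get $p_{l'}\Gamma_l\leq C\eps^{-2m}\e^{\Lambda/\eps}p^2$, and $2m+1=d$.\medskip

(ii) Since $\gamma_l(q)=p$, Proposition~\ref{pro:q} gives $\Gamma_l\leq p\sup_{\Sigma_l}q\leq Cp\,\e^{(u(l)-U_*)/\eps}$. So $p_{l'}\Gamma_l\leq C\eps^{-m}p^2$, and $m+1=(d+1)/2$.\medskip

(iii) Lemma~\ref{lem:barrier} gives $p_{l'}\leq C\e^{(\Theta(0)-\Theta(l'))/\eps}$, and $q\leq C\e^{(\Theta(l)-\Theta(1))/\eps}$ on $\Sigma_l$. As in (ii), $p_{l'}\Gamma_l\leq Cp^2$.\medskip

(iv) Lemma~\ref{lem:agmon} on $K$, with $F=1$ and $\psi=-g$, gives $q\leq C\eps^{-m}\e^{-g/\eps}$. On $K_l$, with $F=1$ and $\psi=f_l$, it gives $\gamma_l(\e^{f_l/\eps})\leq C\eps^{-m}$. Since $\Lambda=0$, we have $2g\geq2U_*-u(l)-f_l$ on $\Sigma_l$, and so $\Gamma_l\leq C\eps^{-3m}\e^{(u(l)-2U_*)/\eps}$. Hence $p_{l'}\Gamma_l\leq C\eps^{-4m}p^2$, and $4m+1=2d-1$.\qed

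\section{Construction of the examples}\label{sec:examples}

In this section $b=-e_1$, $x_0=0$, $A=\set{x_1\leq-1}$ and $B=\set{x_1\geq1}$. We write $x=(x_1,x')$, and $|x|$ is the distance to the origin. The function $\e^{x_1/\eps}$ is $\calL$-harmonic, so $q=(\e^{x_1/\eps}-\e^{-1/\eps})/(\e^{1/\eps}-\e^{-1/\eps})$. In particular
\begin{equation}\label{eq:qexp}
\tfrac12\e^{-(1-x_1)/\eps}\leq q(x)\leq\e^{-(1-x_1)/\eps},\qquad0\leq x_1\leq1 .
\end{equation}
We have $\frac14|v+e_1|^2\geq\frac12(|v|+v_1)$, with equality when $|v|=1$. Hence segments run at unit speed are optimal, $U_*=1$, and
\[
g(x)=1-x_1,\qquad f(x)\eqdef U(0,x)=x_1+D(x),\qquad D(x)\eqdef\tfrac12(|x|-x_1).
\]

\begin{Lem}\label{lem:sandwich}
Let $\xi$ be an importance function for these sets. If $|\xi-x_1|\leq D$, then $u(l)=l$ and $\Lambda=0$. If moreover $\xi\geq x_1$, then~\eqref{eq:SC} holds.
\end{Lem}

\begin{proof}
On $\Sigma_l$ we have $f\geq l$ and $f_l+2g\geq f+2g=2-x_1+D\geq2-l$. The function $D$ vanishes on the positive $x_1$-axis, so both bounds are attained at $le_1$. If $\xi\geq x_1$, then $g\geq1-l$ on $\Sigma_l$.
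\end{proof}

Fix a smooth $\chi:\R\to[0,1]$, supported in $(1/4,3/4)$ and equal to $1$ on $[1/3,2/3]$.

\subsection{Proof of Theorem~\ref{th:sharp}}

Let $\beta:\R^{d-1}\to[-1,1]$ be smooth, supported in the unit ball, and equal to $1$ on an open ball $O_+$. For (i), we also require $\beta=-1$ on another open ball $O_-$. For (ii), we require $\beta\geq0$. For a small $\rho>0$, set
\[
\xi(x)=x_1+\chi(x_1)\,\beta(x'/\rho)\,D(x).
\]
On the support of the perturbation, $D$ is smooth, $D\leq|x'|^2/(4x_1)\leq\rho^2$, and $\nabla D=O(\rho)$. So $\|\xi-x_1\|_{C^1}=O(\rho)$. Fix $\rho$ small. The sets $A$ and $B$ are then unchanged, and each $\Sigma_l$ is a graph over $x'$. Assumptions~\ref{ass:geom} to~\ref{ass:A} hold, with $V=x_1$ and $U(\partial A,B)=2$. Lemma~\ref{lem:sandwich} gives $\Lambda=0$, and~\eqref{eq:SC} in case (ii). The upper bounds follow from Theorem~\ref{th:upper}.\medskip

\emph{Contribution of one cell.} Let $l\in[2/5,3/5]$ and let $y\in\Sigma_l$ with $|y'|\leq\rho$. The ray $\pa x_s=sy/|y|$ is an extremal with constant momentum $P=\frac12(y/|y|+e_1)$ and $H=0$. Along it, $\xi$ increases at speed at least $1/2$. On the tube over $[0,1]$ we therefore have $\tau_l<\tau_A$ and $|\pa X_{\tau_l}-y|<C_1\sqrt\eps$. There, the right-hand side of~\eqref{eq:girsanov} at time $\tau_l$ is $P\cdot\pa X_{\tau_l}\leq f(\pa X_{\tau_l})$. Thus
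\begin{equation}\label{eq:onecell}
\gamma_l\big(\e^{f/\eps}\,\mathbf 1_{\ball(y,C_1\sqrt\eps)}\big)\geq c .
\end{equation}

\emph{Summing over cells.} On the part of $\Sigma_l$ above $\rho O_+$ we have $f=\xi=l$. There are at least $c\eps^{-m}$ disjoint balls as in~\eqref{eq:onecell} lying above $\rho O_+$. Hence, in both cases,
\[
p_l\geq c\eps^{-m}\e^{-l/\eps}.
\]
In case (i), on the part of $\Sigma_l$ above $\rho O_-$ we have $f+2g=2-l$. By~\eqref{eq:qexp}, $q^2\geq\frac14\e^{(f+l-2)/\eps}$ there. Summing~\eqref{eq:onecell} again gives
\[
\Gamma_l\geq c\eps^{-m}\e^{(l-2)/\eps}.
\]
In case (ii), we use the single ball centered at $le_1$. On its intersection with $\Sigma_l$ we have $D\leq C\eps$, hence $f+2g\leq2-l+C\eps$. This gives $\Gamma_l\geq c\,\e^{(l-2)/\eps}$.\medskip

\emph{Summing over levels.} Integrate by parts, and bound the boundary term with Lemma~\ref{lem:pl}:
\[
\int_{2/5}^{3/5}\e^{l/\eps}\,\dd(-p_l)\geq\frac1\eps\int_{2/5}^{3/5}p_l\,\e^{l/\eps}\,\dd l-C\eps^{-m}\geq c\eps^{-m-1}.
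\]
Since $\sigma^2\geq J$ and $p\leq\e^{-1/\eps}$, we obtain $\calV\geq c\eps^{-2m-1}$ in case (i) and $\calV\geq c\eps^{-m-1}$ in case (ii).\qed

\subsection{Proof of Theorem~\ref{th:infinite}}

Now $x'=(x_2,x_3,\dots)\in\T^{\mathbb N}$, and $|x|\in[0,+\infty]$ is the $\ell^2$ distance to the origin. The process has independent increments on a locally compact group, so it is Feller. By the theorems of Schilder and Dawson-G\"artner~\cite{DZ}, it satisfies a large deviations principle on each bounded time interval, with good rate function $\frac14\int\|\dot{\pa x}+e_1\|_{\ell^2}^2$. The principle is locally uniform in the initial condition, by translation invariance. Inequality~\eqref{eq:qexp} and Lemma~\ref{lem:sandwich} hold unchanged.\medskip

\emph{The importance function.} Fix $a\in(0,1/8]$ with $a\|\chi'\|_\infty\leq1/2$. Let
\[
n(\eps)=\big\lfloor a/(\vartheta(\eps)+\sqrt\eps)\big\rfloor .
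\]
Since $n(\eps)\to+\infty$, each set $\set{\eps:n(\eps)=n}$ is bounded away from $0$. So we can choose positive integers $d_n$ with $\eps\,d_{n(\eps)}\geq1$ for all $\eps$. Let $s(x_2)$ be the distance in $\T$ from $x_2$ to the arc $[-2,0]$. Define
\[
\zeta_n(x')=\min\Big(\frac1n,\ d_n\,s(x_2)^2,\ \sum_{k=3}^{d_n+2}|x_k|^2\Big),\qquad
\zeta=\sup_{n\geq1}\zeta_n,\qquad\xi(x)=x_1+a\,\chi(x_1)\,\zeta(x').
\]
Because $0\leq\zeta_n\leq1/n$, the supremum is attained and $\zeta$ is continuous. The sets $A$ and $B$ are unchanged, and $\partial_1\xi\geq1/2$. For $0\leq x_1\leq3/4$ we have $D\geq\frac14\min(1,|x'|^2)\geq\zeta/4$. So $x_1\leq\xi\leq x_1+D$, and~\eqref{eq:SC} holds by Lemma~\ref{lem:sandwich}.\medskip

\emph{The assumptions.} Given $x$, choose $n$ with $\zeta(x')=\zeta_n(x')$. Then $\xi\geq x_1+a\chi\zeta_n$, with equality at $x$. The right-hand side is a Lipschitz function of finitely many coordinates, with $x_1$-derivative at least $1/2$. Hence $\set{\xi>\xi(x)}$ contains an open cone with vertex $x$ in those coordinates, and the process enters it immediately. The other hypotheses of Theorem~\ref{th:clt} only involve the first coordinate and are clear.

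Assumption 1 of~\cite{CMR} is the large deviations principle above. Their Assumption 2 asks that trajectories can be pushed off $\partial A$ at small cost, which is done by slightly increasing the first coordinate between the end points. Their Assumption 3 asks for a finite cost to reach $B$ and an arbitrarily small cost to increase the level at once, which is achieved by moving along $e_1$. Their Assumption 4 asks that the probability of avoiding the interior of $A$ up to time $T$ decays at an exponential rate that diverges with $T$. This probability is at most $\P[\pa X^1_T\geq-1]\leq\e^{-(T-1)^2/(4\eps T)}$ for $T>1$.\medskip

\emph{The variance.} Let $n=n(\eps)$ and $\alpha=a/n$, so that $\alpha\geq\vartheta(\eps)+\sqrt\eps$ and $\alpha\to0$. Let $\Q$ be the law under which the drift is $+e_1$. The density of $\P$ with respect to $\Q$ at time $t$ is $\e^{-\pa X^1_t/\eps}$.

Let $T$ be the time at which $\pa X^1$ hits $1/2-\alpha$. With $\Q$-probability tending to one, $T\in[1/3,2/3]$ and $T<\tau_A$. Condition on such a path of $\pa X^1$. The other coordinates at time $T$ are then independent, and each lies in $[\sqrt\eps,1]$ with probability at least $c$. Recall that $\eps d_n\geq1$. By the law of large numbers, with probability bounded below we have both
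\[
d_n\,s(\pa X^2_T)^2\geq1\qquad\text{and}\qquad\sum_{k=3}^{d_n+2}|\pa X^k_T|^2\geq c\,\eps d_n\geq\frac1n .
\]
On this event $\xi(\pa X_T)\geq1/2$. Hence $p_{1/2}\geq c\,\e^{(\alpha-1/2)/\eps}$.

Next consider the event that $|\pa X^1_t-t|\leq1/8$ for all $t\in[0,1]$ and $\pa X^2_t\in[-2,0]$ for all $t\in[1/8,1]$. By Brownian scaling, its $\Q$-probability is at least $c$. On this event, $\chi(\pa X^1_t)=0$ for $t\leq1/8$ and $\zeta(\pa X'_t)=0$ for $t\in[1/8,1]$. So $\xi(\pa X_t)=\pa X^1_t$ on $[0,1]$, and the level $1/2$ is reached, before $A$, at a state with $x_1=1/2$. By~\eqref{eq:qexp}, $\Gamma_{1/2}\geq c\,\e^{-3/(2\eps)}$.

Lemma~\ref{lem:var} and $p\leq\e^{-1/\eps}$ now give, for all small $\eps$,
\[
\calV\geq p_{1/2}\Gamma_{1/2}/p^2-1\geq c\,\e^{\alpha/\eps}-1\geq\e^{\vartheta(\eps)/\eps}.
\]
This proves the theorem.\qed

\end{document}
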